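# The Minimax Regret of Reinforcement Learning with Aggregated States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the minimax regret of tabular reinforcement learning survives when a table represents the optimal values exactly but its entries do not evolve as a Markov process. We show that it does not. Consider $K$ episodes of length $H$, with initial states chosen adaptively by the environment, and suppose that $Q^*$ is constant on each of $M$ known cells per step. A model-free algorithm with the bonus $c/N$ has regret $O(H^2\sqrt{MK}\log(HK))$, and no algorithm achieves a smaller exponent of $H$. The tabular exponent is $3/2$. For abstractions with $S$ states and $A$ actions that preserve the optimal value and an optimal action, the minimax regret is $\tilde\Theta(H^2\sqrt{SAK})$. The lower bounds hold once the table has size quasi-polynomial in $H$. They embed an interactive proof in the Bellman equation, so that the same cells must be explored again in each of nearly $H$ periods.

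## 1 Introduction

Regret minimization in tabular reinforcement learning (RL) is now well understood. For a time-inhomogeneous Markov decision process (MDP), the minimax regret has order $H^{3/2}\sqrt{SAK}$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024; Zamir et al., 2026). Lee & Oh (2025) showed how little this rate requires. Their algorithm EQO uses a bonus $c/N$ and estimates no variance. It allows the reward distribution to depend on the past, provided that its mean stays fixed. It still assumes that transitions out of a table entry always follow the same distribution.

That assumption fails when a table is used for a large problem. An entry then stands for many situations with different futures, and one can at best hope that they share an optimal value. For this simplest form of function approximation, Dong et al. (2019) proved an upper bound of order $H^{5/2}\sqrt{MK}$, against the tabular lower bound $H^{3/2}\sqrt{MK}$. The quasi-optimism argument of Lee & Oh concerns only fixed functions of the optimal value, which suggests that the Markov property might be dispensable. *Is a correct table of optimal values enough to learn at the tabular rate?*

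In this work, we answer the question in their protocol, where the environment supplies each initial state. Our contributions are as follows.

- We show that quasi-optimism does not need Markov transitions between table entries. This gives a one-parameter algorithm with regret $\tilde O(H^2\sqrt{MK})$ for every $K$ (Theorem 1).
- We prove that the exponent $2$ is optimal, even when the aggregation represents $Q^*$ exactly (Theorem 2). This is our main result. Exact aggregation is polynomially harder than tabular RL for every algorithm.
- For state abstractions that preserve $V^*$ and an optimal action, we determine the minimax regret up to logarithmic factors for every $A\ge2$ (Theorem 3).

**Table 1.** Coefficient of $\sqrt{MK}$ in the regret, omitting constants and logarithmic factors. Here $\delta>0$ is arbitrary.

| Paper | Structure | Upper bound | Lower bound |
|---|---|---|---|
| Lee & Oh (2025); Domingues et al. (2021) | Tabular MDP, $M=SA$ | $H^{3/2}$ | $H^{3/2}$ |
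| Dong et al. (2019)† | $Q^*$-aggregation | $H^{5/2}$ | $H^{3/2}$ |
| **This work** | $Q^*$-aggregation | $H^2$ | $H^{2-\delta}$ |
| **This work** | $a^*$-irrelevance, $M=SA$ | $H^2$ | $H^2$ |

† Stated for a fixed initial state. Our upper bound covers that case. Our lower bounds use adaptive initial states.

### 1.1 Related Work

**Regret Minimization for Tabular RL.** Zhang et al. (2024) removed the burn-in cost from the minimax bound, and Zamir et al. (2026) removed the logarithmic factors for large $K$. Q-learning with a Bernstein bonus has leading regret $\tilde O(H^2\sqrt{SAK})$ (Jin et al., 2018). Variance reduction lowers the exponent to $3/2$ (Zhang et al., 2020). Our lower bounds show that this last improvement has no counterpart under aggregation.

**State Aggregation.** Li et al. (2006) classify abstractions by what they preserve, and we use their notion of $a^*$-irrelevance. Hutter (2014) studies value-preserving aggregations that are not Markov. Eberhard et al. (2026) study reactive learning under hard aggregation. The closest work is that of Dong et al. (2019), whose zero-error aggregation is our Assumption 2. It amounts to linear realizability of $Q^*$ with one-hot features. For general features, Weisz et al. (2021) prove an exponential lower bound. We borrow their use of geometrically shrinking values to make the last step uninformative.

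**Interactive Proofs.** The correspondence between stochastic control and interaction with a random verifier goes back to Papadimitriou (1985). We use low-degree extensions (Babai et al., 1991; Lund et al., 1992) and the standard reduction of two claims about a polynomial to one (see Goldwasser et al., 2015). These tools serve a statistical purpose here, and we make no computational assumption.

## 2 Preliminaries

### 2.1 Problem Setting

We consider a finite time-inhomogeneous MDP with horizon $H$. Its state and action sets may be arbitrarily large, and the available actions may depend on the state. In episode $k$, the environment chooses an initial state $x_1^k$, possibly as a function of the past. At step $h$, the agent observes $x_h^k$, plays $a_h^k$, and receives a reward $R_h^k$ with conditional mean $r_h(x_h^k,a_h^k)$. The next state is drawn from $P_h(\cdot\mid x_h^k,a_h^k)$.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions, with $V^*_{H+1}=0$. We study the expected regret
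$$\mathrm{Regret}(K):=\mathbb E\sum_{k=1}^K\Big(V_1^*(x_1^k)-\sum_{h=1}^HR_h^k\Big).$$
The agent knows maps $\phi_h$ that assign each state-action pair to one of $M$ *cells*.

### 2.2 Notations

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The field with $p$ elements is $\mathbb F_p$. Logarithms are natural unless a base is given.

## 3 Algorithm: AQO

Our algorithm, *Aggregated Quasi-Optimism* (AQO), combines the bonus of Lee & Oh (2025) with the slowly growing batches of Zhang et al. (2020). It stores four numbers per cell.

**Algorithm 1 (AQO).** Input: $c>0$.

1. For every step $h$ and cell $z$, set $Q_h(z)=H$ and $N_h(z)=\bar N_h(z)=Y_h(z)=0$. Throughout, $V_h(x):=\max_aQ_h(\phi_h(x,a))$ and $V_{H+1}:=0$.
2. In each episode, for $h=1,\dots,H$:
   - Play $a_h\in\arg\max_aQ_h(\phi_h(x_h,a))$, observe $R_h$ and $x_{h+1}$, and let $z=\phi_h(x_h,a_h)$.
   - Add $1$ to $N_h(z)$, and add $R_h+V_{h+1}(x_{h+1})$ to $Y_h(z)$.
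   - Set $Q_h(z)\leftarrow\min\{Q_h(z),\,(Y_h(z)+c)/N_h(z)\}$.
   - If $N_h(z)>\bar N_h(z)/(2H)$, end the batch: add $N_h(z)$ to $\bar N_h(z)$, then reset $N_h(z)$ and $Y_h(z)$ to $0$.

We write $V_h^k$ for the estimate at the start of episode $k$.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Boundedness).** All rewards $R_h^k$ and all optimal values $V_h^*(x)$ lie in $[0,H]$.

**Assumption 2 ($Q^*$-aggregation).** For each $h$, the value $Q_h^*(x,a)$ depends only on $\phi_h(x,a)$.

**Assumption 3 ($a^*$-irrelevance).** The action set is $[A]$, and known maps $\sigma_h$ assign each state an abstract state in $[S]$. States with the same abstract state have the same optimal value and share an optimal action. In this case, $\phi_h(x,a)=(\sigma_h(x),a)$ and $M=SA$.

Assumption 1 is the bounded-value condition of Lee & Oh (2025). Assumptions 2 and 3 are alternatives. Neither requires merged states to have similar rewards or transitions.

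### 4.2 Regret Bound

**Theorem 1 (Regret bound of AQO).** Suppose that Assumption 1 holds, together with Assumption 2 or 3. For every $K$, Algorithm 1 with $c=\sqrt{K/M}$ satisfies
$$\mathrm{Regret}(K)\le22\,H^2\sqrt{MK}\,\log(2HK).$$

### 4.3 Lower Bounds

In the next two theorems, the algorithm may be randomized and computationally unbounded. It observes the full states and knows the aggregation and the reward function.

**Theorem 2 (Lower bound for $Q^*$-aggregation).** For every $\delta>0$ there is a constant $C$ with the following property. Let $H\ge C$, $M\ge\exp(\log^CH)$ and $K\ge H^2M$. For every algorithm, there are an MDP with rewards in $[0,1]$ satisfying Assumption 2 and a rule for choosing initial states such that
$$\mathrm{Regret}(K)\ge H^{2-\delta}\sqrt{MK}.$$

**Theorem 3 (Lower bound for $a^*$-irrelevance).** There is a universal constant $C$ with the following property. Let $H\ge C$, $S\ge\exp(C\log^2H)$, $A\ge2$ and $K\ge H^2SA$. For every algorithm, there are an MDP with rewards in $[0,1]$ satisfying Assumption 3 and a rule for choosing initial states such that
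$$\mathrm{Regret}(K)\ge\frac{H^2\sqrt{SAK}}{C\log^2H}.$$

**Discussion of Theorems 2 and 3.** Theorem 2 excludes every guarantee of the form
$$H^\alpha\sqrt{MK}\,\mathrm{polylog}(HMK)+\mathrm{poly}(H,M)\,K^\beta,\qquad\alpha<2,\quad\beta<1/2.$$
To see this, choose $\delta<2-\alpha$, take the smallest permitted $M$, and let $K$ be a large fixed power of $M$. The second term is then at most $\sqrt{MK}$, and all logarithmic factors are polylogarithmic in $H$.

Adaptive initial states alone do not cause this loss. The analysis of EQO allows them, and gives the leading term $\tilde O(H^{3/2}\sqrt{SAK})$ for time-inhomogeneous tabular MDPs. Within one protocol, therefore, the Markov property saves a factor of about $H$ in the number of episodes needed to reach a given average regret.

### 4.4 Sketch of Analysis

In this subsection and Appendix A, rewards, values and $c$ are divided by $H$. Set $\iota=2\log(2HK)$ and $\eta=H\iota\sqrt{M/K}$, so that the rescaled constant is $c=\iota/\eta$.

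#### 4.4.1 Quasi-optimism

Following Lee & Oh (2025), we compare the estimates with a fixed convex function of $V^*$. We choose this function to produce an exponential supermartingale directly, so no transition distribution has to be estimated.

**Lemma 1 (Quasi-optimism).** With probability at least $1-1/(4HK)$, we have $V_h^k(x)\ge V_h^*(x)-2\eta$ for all $k\le K$, $h$ and $x$.

#### 4.4.2 Bounding the Cumulative Regret

Overestimation is controlled by a deterministic inequality.

**Lemma 2.** Fix a step and a cell visited $n\le K$ times. Let $q_t$ be its estimate just before visit $t$, and let $y_t$ be the target added at that visit. Then
$$\sum_{t=1}^n(q_t-y_t)\le\tfrac32H\iota c+2+\frac1{2H}\sum_{t=1}^n(q_t-q_n).$$

The last sum inflates the error by a factor $1+O(1/H)$ per step, as in Jin et al. (2018). Unrolling the recursion gives Theorem 1.

#### 4.4.3 Reusing the Same Cells

Suppose that each of about $H$ stages hides an advantage $\varepsilon/H$ under noise of variance $1/H$. A cell can be used about $H/\varepsilon^2$ times before its advantage shows. This keeps the agent $\varepsilon$-suboptimal for about $MH/\varepsilon^2$ episodes, which is the tabular rate.

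We repeat this experiment in nearly $H$ periods on the same cells. In each period, a small secret set of cells pays the advantage and is then retired. The difficulty is that a cell scheduled to pay in period $j$ must have the same optimal value in all earlier periods, when it pays nothing. We supply that value through access to the cells that are paying now, at a price depending on $j$.

Displaying the price would reveal $j$. Instead, the agent must announce $j$ and *prove* it. Maximization over actions acts as the prover, and random transitions act as the verifier. Each state carries a claim about a polynomial that encodes the schedule, and a proof merges this claim with the announcement into one new claim. The optimal policy can supply correct proofs, while the learner cannot tell which claims are true.

The payments must also survive tests that pool data from many cells. For Theorem 3, suboptimal actions receive small penalties that cancel the signal exactly. For Theorem 2, every action value must stay fixed, so we hide each payment in a rare *key* action. The identities of the keys are certified by further proofs.

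## 5 Conclusion

With adaptive initial states, the optimal exponent of the horizon under exact aggregation is $2$, and a variance-free bonus attains it. Our lower bounds use quasi-polynomially large tables, and Theorem 2 also uses large action sets and cells that merge state-action pairs. They do not address a fixed initial state, tables of size polynomial in $H$, or $Q^*$-preserving abstractions of states alone.

# Appendix

## A Proof of Theorem 1

Under either Assumption 2 or 3, there are numbers $\theta_h(z)\in[0,1]$ with
$$Q_h^*(x,a)\le\theta_h(\phi_h(x,a))\le V_h^*(x).\tag{1}$$
Take $\theta=Q^*$ in the first case and $\theta=V^*$ in the second. Call a cell *exact* if $Q_h^*=\theta_h$ throughout it. In both cases, every state has an optimal action in an exact cell.

**Proof of Lemma 1.** Let $\alpha=\eta/(1+2\eta)$ and $\psi(v)=-\eta^{-1}\log(1-\alpha v)$. Then $\psi(0)=0$, and $v-2\eta\le\psi(v)\le1$ on $[0,1]$. For $R,v\in[0,1]$, convexity and $e^{-\eta}\le1/(1+\eta)$ give
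$$e^{-\eta(R+\psi(v))}\le\Big(1-\frac{\eta R}{1+\eta}\Big)(1-\alpha v)\le1-\alpha(R+v),$$
where the last step uses $\eta(1-\alpha)/(1+\eta)=\alpha$.

At a visit to an exact cell with value $\theta$, the conditional mean of $R_h+V_{h+1}^*(x_{h+1})$ is $\theta$. Hence
$$X:=\psi(\theta)-R_h-\psi(V^*_{h+1}(x_{h+1}))$$
satisfies $\mathbb E[e^{\eta X}\mid\text{past}]\le1$.

For each $(k,h)$ at which an exact cell is visited, consider the partial sums of $X$ over visits to that cell from episode $k$ on. By Ville's inequality, they ever exceed $c=\iota/\eta$ with probability at most $e^{-\iota}$. With probability at least $1-1/(4HK)$, this happens for no $(k,h)$.

On that event, every exact cell satisfies $Q_h\ge\psi(\theta_h)$ at all times, by induction over updates. The inequality holds initially. While it holds, every state satisfies $V_h\ge\psi(V_h^*)$. The next update of an exact cell therefore has $Y_h+c\ge N_h\psi(\theta_h)$, which preserves the inequality. ∎

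**Proof of Lemma 2.** Each completed batch after the first multiplies $\bar N$ by at least $1+1/(2H)$. So there are at most $2+3H\log K\le\frac32H\iota$ batches.

The last visit contributes at most $1$. Split the other visits into their batches, the last possibly truncated, with endpoints $0=t_0<\dots<t_J=n-1$. Put $d_j=q_{t_{j-1}+1}-q_{t_j+1}\ge0$. The update rule gives $(t_j-t_{j-1})q_{t_j+1}\le c+\sum_{t=t_{j-1}+1}^{t_j}y_t$. Since $q_t$ is non-increasing,
$$\sum_{t=t_{j-1}+1}^{t_j}(q_t-y_t)\le c+(t_j-t_{j-1})d_j\le c+\Big(1+\frac{t_{j-1}}{2H}\Big)d_j.$$
Finally, $\sum_jd_j\le1$ and $\sum_jt_{j-1}d_j=\sum_t\sum_{j:\,t_{j-1}\ge t}d_j\le\sum_t(q_t-q_n)$. ∎

**Proof of Theorem 1.** Let $\xi=2\eta$ on the event of Lemma 1, and $\xi=1$ otherwise. Then $V_h^k\ge V_h^*-\xi$ always.

At the last visit to a cell, its estimate equals the estimate of the current state. By (1), $q_n\ge\theta_h(z)-\xi\ge Q_h^*(x,a)-\xi$ for every pair $(x,a)$ in that cell. Define
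$$\Delta_h=\mathbb E\sum_{k=1}^K\Big(V_h^k(x_h^k)+\xi-\sum_{j\ge h}R_j^k\Big).$$
Sum Lemma 2 over the cells of step $h$, and use $\mathbb E\,Q_h^*(x_h^k,a_h^k)\ge\mathbb E\sum_{j\ge h}R_j^k$. This yields
$$\Delta_h-\Delta_{h+1}\le M\big(\tfrac32H\iota c+2\big)+\frac{\Delta_h}{2H}.$$
Since $(1-\frac1{2H})^{-H}\le2$ and $\Delta_{H+1}\le2\eta K+\frac14$,
$$\mathrm{Regret}(K)\le\Delta_1\le4\eta K+\frac{3H^2M\iota^2}{\eta}+4HM+\frac12\le7H\iota\sqrt{MK}+\frac92HM.$$
This is at most $11H\iota\sqrt{MK}$ if $M\le K$. If $M>K$, the trivial bound $K$ suffices. Multiplying by $H$ restores the original scale. ∎

## B Framework for the Lower Bounds

From now on $H$ is sufficiently large, and $L=\lceil\log_2H\rceil$. Asymptotic notation refers to $H\to\infty$, uniformly in $M,S,A,K$ and the algorithm. In Appendix C, constants may depend on $\delta$.

### B.1 The Game

Every instance has two absorbing states, *win* and *lose*. The only reward is $1$ per step in *win* during the last $\lceil H/2\rceil$ steps. To *settle with bias* $\beta$ is to move to *win* with probability $\frac12+\beta$, and to *lose* otherwise. All trajectories settle within $\lfloor H/2\rfloor$ steps. We write the optimal value of an unsettled state or action as $\lceil H/2\rceil(\frac12+W)$ and call $W$ its *value*.

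**Parameters.** Let $B=H^2$, and fix a prime $p\in[H^4,2H^4]$. Each construction specifies:

- $n\le H$ stages, $m\le H$ periods, and a positive integer $D$;
- a probability $\gamma\ge1/H$, with $\lambda=1-\gamma$;
- a function $f:\mathbb N\to[0,\varepsilon]$ satisfying $f(t+1)\le\lambda f(t)$;
- a division of the stages into consecutive *tiers* $\ell=0,1,\dots$, with dimensions $v_0<v_1<\cdots$, the largest being $v\le H$.

For a stage $s$ in tier $\ell$, let $E_s\subseteq\mathbb F_p^v$ be the span of the first $v_\ell$ coordinates.

**The secret.** Each stage $s$ has $B$ *blocks*. Block $b$ has a date $\tau(s,b)$, and the dates are independent and uniform on $[2m]$. Each tier has a list of *data* in $\mathbb F_p$ that includes its own dates.

Split the $v_\ell-v_{\ell-1}$ new coordinates of tier $\ell$ as $(u',u'')$, where $u'\in\mathbb F_p^2$ and $v_{-1}=0$. Give each datum a public *address*: a distinct nonzero Boolean vector $u''$, with all other coordinates zero. Let $G_\ell(u'')$ be the multilinear polynomial that takes these data at their addresses and vanishes at all other Boolean points. Define
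$$F=\sum_\ell F_\ell,\qquad F_\ell=G_\ell(u'')+\langle\rho_\ell,u'\rangle,$$
where the masks $\rho_\ell\in\mathbb F_p^2$ are independent and uniform. Then $\deg F\le v$, $F(0)=0$, and $F$ returns each datum at its address. On the space of tier $\ell$, it equals $F_0+\dots+F_\ell$. Write $\alpha_{s,b}\in E_s$ for the address of $\tau(s,b)$.

**Nodes.** A *claim* $(u,w)$ is *true* if $F(u)=w$. A *node* is a tuple $(s,b,u,w)$ with $u\in E_s$ and $w\in\mathbb F_p$, and it is true if its claim is. Its *intended value* is $f(s+D\tau(s,b))$ if it is true, and $0$ otherwise.

The game has $m$ periods of $K_0$ episodes. In period $i$, a block is *active* if its date is at least $i$, and *leading* if its date equals $i$. Put $U_s=f(s+Di)$. This bounds the intended values of all active nodes at stage $s$. At the start of a period, all nodes are *open*. A node may become *closed* for the rest of the period, according to a rule that depends only on observed play.

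**Boards.** Each episode is played on a *board*, a layered MDP consisting of the open nodes of active blocks and some auxiliary states. The agent sees the whole board except the settlement biases at nodes. The visible part depends only on the period, the active blocks and past play. The *transcript* is the sequence of visible boards and trajectories.

A stage is *connected* if some leading block has at least three quarters of its true nodes open. A board is connected if all its stages are.

### B.2 Checkpoints

For $u_0,u_1\in E_s$ and $0\le W\le\lambda U_s$, the *checkpoint* $\mathsf C(s;(u_0,w_0),(u_1,w_1);W)$ is an auxiliary state. It has an action *quit*, which settles with bias $0$.

If $W>0$, it also has an action for every *proof* $(b,\zeta,g)$. Here $b$ is an active block of stage $s$, $\zeta\in E_s$, and $g$ is a univariate polynomial of degree at most $2v$ with $g(0)=w_0$ and $g(1)=w_1$. Set
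$$\Gamma(t)=(1-t)u_0+tu_1+t(1-t)\zeta.$$
The proof is available only if the node $(s,b,\Gamma(t),g(t))$ is open for at least $p/2$ values $t\in\mathbb F_p$. With probability $\vartheta=(1+W/U_s)/2$, it moves to that node for a uniformly chosen such $t$. Otherwise it settles with bias $-U_s$.

Every board starts at the checkpoint $\mathsf C(1;(0,0),(0,0);\lambda U_1)$.

**Lemma 3.** Suppose that stage $s$ is connected and its nodes have their intended values. Then the checkpoint has value $W$ if both claims are true, and $0$ otherwise.

*Proof.* Assume $W>0$. Every proof has value at most $\vartheta U_s-(1-\vartheta)U_s=W$.

Suppose both claims are true. Take a leading block that witnesses connectedness, and take $g=F\circ\Gamma$. For $t\notin\{0,1\}$ and uniform $\zeta$, the point $\Gamma(t)$ is uniform on $E_s$. Some $\zeta$ therefore gives an open node for at least $\frac34(p-2)\ge p/2$ values of $t$. This proof has value $W$.

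If either claim is false, every proof has $g\ne F\circ\Gamma$. These polynomials agree at no more than $2v$ points. Since $1-\vartheta\ge\gamma/2$, the proof has value at most $(4v/p-\gamma/2)U_s\le0$. ∎

**Lemma 4.** Fix a stage $s$ in tier $\ell$ and a period $i$. Suppose that the transcript is generated without using $\rho_\ell$, and using $\tau(s,\cdot)$ only to determine the active blocks. Then the following event has probability $O(H^{-4})$: at most a $1/32$ fraction of the nodes of stage $s$ close in period $i$, yet the stage is disconnected at some time in that period.

*Proof.* Closed nodes stay closed, so it suffices to consider the end of the period. By Hoeffding's inequality, at least $3B/8$ blocks are active, except with probability $e^{-B/32}$. On the stated event, at most $B/4$ blocks have more than an eighth of their nodes closed. At least $B/8$ active blocks remain.

Given the transcript through period $i$, their dates are independent and uniform on $\{i,\dots,2m\}$. One of them is therefore leading, except with probability $e^{-B/(16m)}$. Take the first such block.

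Condition also on the dates, on $G_\ell$ and on $F_0,\dots,F_{\ell-1}$. The mask $\rho_\ell$ is still uniform. Let $Z$ be the fraction of $u\in E_s$ for which the node with claim $(u,F(u))$ is closed. The value $F(u)$ is uniform whenever $u'\ne0$, so $\mathbb EZ\le\frac18+p^{-2}$. Two such values are independent whenever their vectors $u'$ are linearly independent, which holds for all but a $2/p$ fraction of pairs. Thus $\mathrm{Var}(Z)\le1/(2p)$, and Chebyshev's inequality gives $\mathbb P(Z>\frac14)\le50/p$. ∎

### B.3 From Boards to a Single MDP

An *item* is an action in Theorem 2, and a state in Theorem 3. Its *label* is its cell or its abstract state, respectively. The *type* of an action is its value. The type of a state is its value together with a designated optimal action.

Items at nodes have permanent labels. Every other unsettled item is *auxiliary* and has a *name*. Items with the same name on a board have the same transitions. For auxiliary states we designate the first optimal action. An *epoch* is a maximal run of episodes with the same period and the same set of open nodes.

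Each construction declares certain connected boards *good*. Let $\mathcal G_k$ be the event that the first $k$ boards are good. Let $W_k$ be the number $\lambda U_1$ in episode $k$. Let $\xi_k=\frac12$ if that episode is won, and $\xi_k=-\frac12$ otherwise.

**Lemma 5.** Suppose that on every good board the nodes have their intended values, and the type of each item at a node depends only on its label and the secret. Suppose there are at most $P$ names and at most $P$ epochs.

Then there is a random MDP, satisfying Assumption 2 or 3 respectively, whose states, actions, rewards and labels are non-random. It uses at most $P^2H^{O(1)}$ labels per step besides the permanent ones. For a suitable rule for initial states and any $K\ge mK_0$, every algorithm induces an agent in the game such that its average regret is at least
$$\lceil H/2\rceil\;\mathbb E\sum_{k=1}^{mK_0}\mathbf 1\{\mathcal G_k\}\,(W_k-\xi_k).\tag{2}$$

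*Proof.* On good boards, the type of an auxiliary name is constant during an epoch. In both constructions, the value of an auxiliary action is determined by a bounded number of integers of size at most $p$: its kind, stage indices, the period, an announced date, the date of a target block, and the numbers of open and of open true positions in a proof. An auxiliary state has the value of one of its actions, and in Theorem 3 its designated action is $1$ or $2$. Hence auxiliary types lie in a fixed set $\mathcal W$ of size $H^{O(1)}$.

Reserve $P^2|\mathcal W|$ labels per step, and two more for *win* and *lose*. Add to the secret a uniformly random partition of the reserved labels into equal classes indexed by $\mathcal W$. At the start of an epoch, give each name a uniformly random unused label from the class of its type. By symmetry, each new label is uniform among all unused labels, conditionally on the past and the original secret. The labels thus carry no information, and an agent in the game can simulate them.

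The enlarged secret now assigns a type to every label. Take as state space the disjoint union of all possible visible boards with all possible labelings. This is a finite set that does not depend on the secret. Where a labeled board is good and agrees with the assigned types, use its own transitions. On every other labeled board, let each action settle immediately, with the value assigned to its label (or to the label of its state) as bias. The required assumption then holds at every state.

The environment presents a board by choosing its start state. It follows the game until the first board that is not good, or until the game ends, and then chooses arbitrary initial states. On a good board the initial value is $W_k$, by Lemma 3. All remaining episodes have nonnegative expected regret. This gives (2). ∎

A lower bound on the average regret also holds for some realization of the MDP.

## C Proof of Theorem 2

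### C.1 Construction

Fix $T=\max\{2,\lceil1/\delta\rceil\}$. Tiers $0,\dots,T-1$ have $n_1=\lfloor H/(10T)\rfloor$ stages each. Tier $T$ is the single stage $n=Tn_1+1$. Set
$$\lambda=H^{-1/(Tn_1)},\qquad f(t)=\varepsilon\lambda^t,\qquad v_\ell=L^{2\ell+2},\qquad r=L^{2T+4},\qquad M_0=2^r,$$
$$\mu=r(1-\lambda^3)\lambda^{-n_1-1},\qquad D=3+\lceil4\mu/\gamma\rceil,\qquad m=\lfloor1/(\gamma D)\rfloor.$$
Then $\gamma=\Theta(L/H)$, $\mu=O(r\gamma H^{1/T})=o(1)$ and $D=O(rH^{1/T})$. Moreover,
$$\lambda^{D-3}\le e^{-4\mu}\le1-2\mu.\tag{3}$$

We first treat $2M_0$ cells and $K'\ge H^2M_0$ episodes. Put
$$N_0=\Big\lfloor\frac{128K'}{mM_0}\Big\rfloor,\qquad K_0=\frac{M_0N_0}{128},\qquad\varepsilon=(100\gamma N_0)^{-1/2}.$$
Then $K'/2\le mK_0\le K'$ and $\varepsilon\le1/10$.

**Groups and keys.** A stage of tier $\ell$ has $\nu_\ell=Bp^{v_\ell+1}=2^{O(L^{2\ell+3})}=M_0^{o(1)}$ nodes. Each node is a state with $r$ *groups* of $A_\ell=\lfloor M_0/(r\nu_\ell)\rfloor$ actions. Every such action has its own permanent cell, so a stage has between $M_0/2$ and $M_0$ permanent cells.

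Index the actions of a group by distinct strings $y\in\{0,1\}^r$. Each group has a secret *key*, chosen independently and uniformly among its actions. The data of tier $\ell$ are its dates and all key bits of tier $\ell-1$. There are $2^{O(L^{2\ell+1})}$ such data, so there are enough addresses.

An action at a node is withdrawn for the rest of the period once it has been played $N_0$ times in that period. A node closes when at least half of its actions are withdrawn. Each episode visits a stage at most once, so at most $M_0/128$ actions per stage are withdrawn in a period. Consequently, **at most a $1/32$ fraction of the nodes of any stage close in a period.**

A board is *good* if it is connected and each of its nodes still offers a key.

**Transitions.** Consider a node $(s,b,u,w)$ in period $i$, and write $f_j=f(s+Dj)$. If $s=n$, every action settles. The bias is $f_{\tau(s,b)}$ for a key at a true node, and $0$ otherwise.

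If $s<n$, action $y$ of a group settles with probability $\gamma$. The bias is $(1-\lambda^3)f_i/\gamma\le3\varepsilon$ if the node is true and leading and $y$ is the key. Otherwise the bias is $0$.

With probability $\lambda$, the action draws a uniform $\kappa\in[r]$ and moves to a *menu* state indexed by the node, the group, $y$ and $\kappa$. A *literal* $(\kappa',e)$ asserts that bit $\kappa'$ of the group's key equals $e$. Define
$$\mathcal L(y,\kappa)=\{(\kappa',1-y_{\kappa'}):\kappa'<\kappa\}\cup\{(\kappa,y_\kappa)\}.$$
This set contains a true literal unless $\kappa$ is the first position at which $y$ differs from the key.

The menu has one action that announces the date $i$. It moves to $\mathsf C(s+1;(u,w),(\alpha_{s,b},i);\lambda^2f_i)$.

It also has an action for each date $j\in\{i+1,\dots,2m\}$ and each literal $(\kappa',e)\in\mathcal L(y,\kappa)$. Let $s'$ be the first stage of the next tier, let $\alpha$ be the address of the key bit in question, and put $W_j'=\lambda^{n_1}f_j$. This action does the following:

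- With probability $1-2\mu$, it moves to $\mathsf C\big(s+1;(u,w),(\alpha_{s,b},j);f_j/(\lambda(1-2\mu))\big)$.
- With probability $\mu$, it moves to $\mathsf C(s';(\alpha,e),(\alpha,e);W'_j)$.
- With probability $\mu$, it settles with bias $-W_j'$.

All these checkpoints are well defined. Indeed, $\lambda^2f_i=\lambda U_{s+1}$, and (3) gives $f_j/(\lambda(1-2\mu))\le\lambda^2f_i$ for $j>i$. Also $W_j'\le\lambda U_{s'}$, because $s'\le s+n_1$.

The checkpoints, nodes and menus of stage $s$ occupy steps $3s-2$, $3s-1$ and $3s$. A move to a later stage passes through waiting states with one action each. We have $3n\le\lfloor H/2\rfloor$.

**Number of cells.** A menu action is named by its node, group, date and literal, if it has one. *Its name does not involve $y$ or $\kappa$.* Checkpoint actions are named by the checkpoint and the proof, and waiting actions by the destination and the step. There are $2^{O(vL)}=M_0^{o(1)}$ names. There are at most $m(1+n\nu_T)=M_0^{o(1)}$ epochs. Lemma 5 therefore uses at most $2M_0$ cells per step.

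### C.2 The Optimal Values Do Not Change

**Lemma 6.** On a good board, consider a node with date $\tau$, and put $f_\tau=f(s+D\tau)$. If the node is false, all its actions have value $0$. If it is true, its keys have value $f_\tau$. Its other actions have value $\lambda^3f_\tau$ if $s<n$, and $0$ if $s=n$.

These values do not depend on the period. Since every node offers a key, every node has its intended value.

*Proof.* We use backward induction on $s$. The case $s=n$ is the definition. For $s<n$, Lemma 3 and the induction hypothesis evaluate all checkpoints reached from the menus. An action announcing $j>i$ has value
$$\frac{f_j}{\lambda}\,\mathbf 1\{\text{the node is true and }j=\tau\}-\mu W_j'\,\mathbf 1\{\text{the literal is false}\}.$$
The action announcing $i$ has value $\lambda^2f_i$ if the node is true and leading, and $0$ otherwise.

*False node.* Every menu has value $0$, and the bias is $0$.

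*True leading node.* Every menu has value $\lambda^2f_\tau$. A non-key thus has value $\lambda^3f_\tau$. A key gains a further $(1-\lambda^3)f_\tau$ from its bias.

*True node with $\tau>i$.* Since $f_\tau/\lambda>\mu W'_\tau$, it is optimal to announce $\tau$. If $y$ is the key, every set $\mathcal L(y,\kappa)$ contains a true literal, so $y$ has value $f_\tau$. Otherwise exactly one of the $r$ sets contains none, and $y$ has value
$$f_\tau-\lambda\mu W_\tau'/r=f_\tau-(1-\lambda^3)f_\tau=\lambda^3f_\tau.\qquad∎$$

### C.3 High-probability Event

**Lemma 7.** For every agent, all boards are good with probability $1-o(1)$.

*Proof.* For each action at a node and each period, draw in advance a *tape* of $N_0$ independent outcomes in $\{\text{continue},\text{win},\text{lose}\}$. The transcript is a function of the tapes, the active blocks and independent randomness. Call tapes *fair* if they are drawn with bias $0$.

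Given a node's truth and date, let $Z_y$ be the likelihood ratio of the tapes of action $y$, when it is the key, against fair tapes. We claim that
$$\mathbb E_{\mathrm{fair}}Z_y^2\le3/2.\tag{4}$$
For $s<n$, at most one tape is biased, so the second moment is at most $(1+36\gamma\varepsilon^2)^{N_0}\le e^{0.36}$. For $s=n$, the bias is at most $\varepsilon\lambda^n\le\varepsilon/H$. The second moment is then at most $(1+4\varepsilon^2/H^2)^{mN_0}\le e^{0.04}$.

*Removing the biases.* Let $\mathbb P_\ell$ be the law in which all tapes of tiers $\ge\ell$ are made fair, so that $\mathbb P_{T+1}$ is the actual law. Let $\Omega_\ell$ consist of the dates, the masks, all tapes, the independent randomness, and the keys of tiers $<\ell$.

Compare the laws of $\Omega_\ell$ under $\mathbb P_{\ell+1}$ and $\mathbb P_\ell$. Condition on all of $\Omega_\ell$ except the tapes of tier $\ell$. These variables have the same law under both measures, and they determine the truth and date of every node in tier $\ell$. They are independent of the keys of tier $\ell$, because those keys enter $F$ only through $F_{\ell+1}$ and all later tapes are fair.

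Under $\mathbb P_{\ell+1}$, the groups of tier $\ell$ are then independent. The tapes of a group have density $A_\ell^{-1}\sum_yZ_y$ against fair tapes. By (4), this density has variance at most $1/A_\ell$. The total variation distance is therefore at most
$$nr\nu_\ell A_\ell^{-1/2}=M_0^{-1/2+o(1)}.$$
Since $\Omega_\ell$ is part of $\Omega_{\ell'}$ for $\ell'\ge\ell$, the actual law of $\Omega_\ell$ is within $o(1)$ of its law under $\mathbb P_\ell$.

*Connectedness.* Whether the stages of tier $\ell$ stay connected is determined by $\Omega_\ell$. Under $\mathbb P_\ell$, the hypotheses of Lemma 4 hold. A union bound over at most $H^2$ pairs of a stage and a period gives failure probability $o(1)$.

*Availability of keys.* Whether the open nodes of tier $\ell$ retain keys is determined by $\Omega_{\ell+1}$, so we work under $\mathbb P_{\ell+1}$. Fix a node of this tier, and obtain $\mathbb P'$ by making its tapes fair as well. Under $\mathbb P'$, its keys are independent of the transcript.

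In any period, consider the last board containing the node. The withdrawn fractions of its $r$ groups average less than $\frac12$. By the AM–GM inequality, all its keys are withdrawn with probability at most $2^{-r}$. Its failure probability under $\mathbb P'$ is thus at most $m2^{-r}$.

By (4), $d\mathbb P_{\ell+1}/d\mathbb P'$ has second moment at most $(3/2)^r$. The Cauchy–Schwarz inequality bounds the failure probability under $\mathbb P_{\ell+1}$ by $\sqrt{m(3/4)^r}=M_0^{-\Omega(1)}$. A union bound over the $M_0^{o(1)}$ nodes and the $T+1$ tiers completes the proof. ∎

### C.4 Bounding the Regret

By Lemma 6, Lemma 5 applies. Since $Dm\le1/\gamma$, we have $W_k\ge\varepsilon\lambda^{2+1/\gamma}\ge\varepsilon/3$.

A settlement has positive bias only at a key, and that bias is at most $3\varepsilon$. Each key is played at most $mN_0$ times. Keys are therefore played at most $M_0^{o(1)}mN_0=o(mK_0)$ times in total. By Lemma 7, the expression (2) is at least
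$$\frac H2\Big(\frac13-o(1)\Big)\varepsilon mK_0=\Omega\Big(H\sqrt{\frac{mM_0K'}{\gamma}}\Big)\ge\frac{H^{2-1/(2T)}}{L^{O(1)}}\sqrt{M_0K'}.$$
The last step uses $m/\gamma\ge1/(2\gamma^2D)$.

Finally, choose $C$ so large that $M\ge2M_0$. Take $J=\lfloor M/(2M_0)\rfloor$ copies with disjoint cells and independent secrets. Run them consecutively for $K'=\lfloor K/J\rfloor\ge H^2M_0$ episodes each. Experience on earlier copies is independent of the current secret, so the lower bounds add. Since $J\sqrt{M_0K'}\ge\sqrt{MK/8}$ and $1/(2T)\le\delta/2$, Theorem 2 follows for large $H$. ∎

## D Proof of Theorem 3

### D.1 Construction

Use one tier, with $v=3L+3$ and only the dates as data. Every auxiliary state below has at most $2^{O(L^2)}$ choices. Replace it by a binary tree of a fixed depth $O(L^2)$, repeating choices to fill the leaves. In these trees, actions $3,\dots,A$ duplicate action $1$. This preserves values, and leaves room for $n=\Theta(H/L^2)$ stages in the first half of an episode. Set
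$$\gamma=1/n,\qquad D=3,\qquad m=\lfloor n/7\rfloor,\qquad f(t)=\varepsilon(1-t/n)_+.$$

A stage has $\nu=Bp^{v+1}=2^{O(L^2)}$ nodes. Each node owns $G=\lfloor S/(2\nu)\rfloor$ permanent abstract states. Each of these has an independent secret action $a^*$, uniform on $[A]$. There are $2^{O(L^2)}$ names and epochs. For large $C$, therefore, $G\ge\nu$ and Lemma 5 uses at most $S$ labels per step. Put
$$N_0=\Big\lfloor\frac{128K}{m\nu G}\Big\rfloor,\qquad K_0=\Big\lfloor\frac{\nu GN_0}{128}\Big\rfloor,\qquad\varepsilon=\sqrt{\frac{A}{40000\,\gamma N_0}}.$$
Since $K\ge H^2SA$, we have $K/4\le mK_0\le K$ and $\varepsilon\le1/200$.

In each period, a node uses its $G$ states one after another. Entering the node means entering its current state. The node closes when all its states are *spent*, as defined below.

**Transitions.** At a node $(s,b,u,w)$ in period $i$, every action settles with probability $\gamma$ and otherwise moves to the node's menu. If $s=n$, the menu settles with bias $0$. If $s<n$, it offers each date $j\in\{i,\dots,2m\}$, leading to $\mathsf C(s+1;(u,w),(\alpha_{s,b},j);W)$ with
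$$W=f(s+3i+2)\ \text{ if }j=i,\qquad W=f(s+3j)/\lambda\ \text{ if }j>i.$$
Both numbers are at most $\lambda U_{s+1}$. Define
$$\Delta=\big(f(s+3i)-\lambda f(s+3i+2)\big)/\gamma\in[0,3\varepsilon].$$

Each state of the node carries a public probability vector $q$ on $[A]$, reset to uniform in every period. Write $o_a=q_a/(1-q_a)$. If the node is true and leading, action $a$ has bias $\Delta$ when $a=a^*$, and bias $-\Delta o_a$ otherwise. At all other nodes, the bias is $0$.

At *every* node, a settlement after action $a$, with outcome $\chi=1$ for a win and $\chi=-1$ for a loss, triggers the update
$$q_a\leftarrow q_a(1+2\Delta\chi),\qquad q_{a'}\leftarrow q_{a'}(1-2\Delta o_a\chi)\quad(a'\ne a).\tag{5}$$
A state is spent after $N_0$ visits in the period. It is spent *early* as soon as $\max_aq_a>\bar q$, where $\bar q=1/8$ if $A\ge16$ and $\bar q=3/4$ otherwise. Thus $o_a\le3$ whenever a state is used, and all probabilities are valid.

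**Values.** A board is *good* if it is connected. On such a board, Lemma 3 and backward induction give the following:

- At a false node, every action has value $0$.
- At a true node with date $\tau>i$, every action has value $f(s+3\tau)$.
- At a true leading node, $a^*$ is optimal and has value $\gamma\Delta+\lambda f(s+3i+2)=f(s+3i)$.

Every node therefore has its intended value, and $a^*$ is always optimal. The hypotheses of Lemma 5 hold.

### D.2 High-probability Event

**Lemma 8.** Given $(\tau,F)$, the transcript has the same law as if all biases at nodes were $0$.

*Proof.* Condition on $(\tau,F)$. The likelihood factorizes over the secret actions, so they remain independent given the transcript. A node leads in at most one period, and its earlier outcomes do not depend on its secret actions. Their posteriors are thus uniform when that period starts.

Suppose that $q$ is the posterior of $a^*$ at a state of a true leading node. The posterior mean bias of action $a$ is $q_a\Delta-(1-q_a)\Delta o_a=0$, and Bayes' rule gives exactly (5). The claim follows by induction. ∎

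**Lemma 9.** Given the transcript up to the time a state becomes current, it is spent early with probability at most $1/2$.

*Proof.* By Lemma 8, the outcomes $\chi$ are fair, so $q$ is a martingale. Let $\Psi=\sum_a(q_a-1/A)^2$. By (5), a visit with action $a$ increases $\Psi$ in expectation by an amount between $4\gamma\Delta^2q_a^2$ and $8\gamma\Delta^2q_a^2$. We evaluate all quantities when the state is spent or the period ends, and use $\gamma\Delta^2N_0\le9A/40000$.

If $A<16$, then $\mathbb E\Psi\le8\gamma\Delta^2N_0\le1/32$. Being spent early forces $\Psi\ge1/16$, so Markov's inequality gives the claim.

If $A\ge16$, let
$$\Phi=-\frac1A\sum_a\log(Aq_a)=\frac1A\sum_a\big(Aq_a-1-\log(Aq_a)\big).$$
We have $\max_aq_a\le1/7$ up to and including the last update. The inequality $y-1-\log y\ge(y-1)^2/(2\max\{y,1\})$ therefore gives $\Phi\ge\frac72\Psi$. Since $o_a\le\frac87q_a$, a visit increases $\Phi$ in expectation by
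$$-\frac\gamma{2A}\log(1-4\Delta^2)-\frac{\gamma(A-1)}{2A}\log(1-4\Delta^2o_a^2)\le\frac{3\gamma\Delta^2}A+4\gamma\Delta^2q_a^2.$$
Subtracting the increase of $\Psi$ yields
$$\tfrac52\,\mathbb E\Psi\le\mathbb E[\Phi-\Psi]\le3\gamma\Delta^2N_0/A\le27/40000.$$
Being spent early forces $\Psi\ge1/256$, and Markov's inequality again gives the claim. ∎

### D.3 Bounding the Regret

By Lemma 9 and the Azuma–Hoeffding inequality, more than $3G/4$ states of a given node are spent early in a given period with probability at most $e^{-G/8}$. Since $G\ge\nu$, with probability $1-o(1)$ this never happens.

On that event, every closed node has received at least $GN_0/4$ visits. At most $4K_0/(GN_0)\le\nu/32$ nodes per stage therefore close in a period. By Lemmas 8 and 4, all boards are good with probability $1-o(1)$.

We have $W_k\ge\lambda f(1+3m)\ge\varepsilon/2$. The event $\mathcal G_k$ is determined by $(\tau,F)$ and the past transcript. Given these, settlements at nodes are fair by Lemma 8, and all other settlements have nonpositive bias. Hence $\mathbb E[\mathbf 1\{\mathcal G_k\}\xi_k]\le0$.

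The expression (2) is thus $\Omega(H\varepsilon K)$. Finally, $\nu G\ge S/4$ gives $\varepsilon^2=\Omega(nmSA/K)$. The regret is therefore
$$\Omega\big(Hn\sqrt{SAK}\big)=\Omega\Big(\frac{H^2\sqrt{SAK}}{\log^2H}\Big).\qquad∎$$
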